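# WHEN PREDICTIONS ARE WORTHLESS: A WIDTH THRESHOLD FOR LEARNING-AUGMENTED MAX-E$k$SAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random assignment gives a $(1-2^{-k})$-approximation for Max-E$k$SAT. A recent paper on clause predictions conjectures that, for $k=3$, one noisy prediction per variable cannot improve this factor when the bias $\varepsilon$ is a small constant. We show that such a statement is false for short clauses and, under complexity assumptions, true for long ones.

Assume randomized ETH and the Linear Size PCP Conjecture. For every $k\ge 6$, no polynomial-time algorithm beats $1-2^{-k}$ by any constant, even on satisfiable formulas and even when shown a random $\varepsilon_k$ fraction of a satisfying assignment. Here $\varepsilon_k>0$ depends only on $k$, and $\varepsilon_k=1-O(1/k)$. For $k=5$, sufficiently weak advice cannot beat the random assignment on nearly satisfiable formulas.

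The last bound does not extend to smaller widths. For $k\in\{3,4\}$ and every $\varepsilon>0$, we give an algorithm that uses noisy labels to beat the random assignment on nearly satisfiable formulas. It has approximation factor $1-2^{-k}+(\varepsilon/2)^{O(1)}$ on all formulas.

## 1 INTRODUCTION

A learning-augmented algorithm receives unreliable information about a good solution along with its input. For constraint satisfaction problems (CSPs), the basic models of Cohen-Addad et al. (2024) and Ghoshal et al. (2025) supply one prediction per variable. For MaxCut, predictions of any constant quality improve the best known approximation factor. It is tempting to expect the same for every CSP.

Max-E$k$SAT is a natural test case. Each clause is an OR of literals on $k$ distinct variables, and the goal is to satisfy as many clauses as possible. For $k\ge3$, the factor $1-2^{-k}$ of a random assignment is optimal unless $P=NP$ (Håstad, 2001).

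Anonymous (n.d., Theorem 1.6) proved, under complexity assumptions, that Max-E3SAT stays hard to approximate within $7/8+\delta$ given advice of quality $\varepsilon\le\varepsilon_0(\delta)$. This leaves room for an improvement at each fixed $\varepsilon$, because $\varepsilon_0(\delta)\to0$ as $\delta\to0$. Their first open problem conjectures that noisy labels allow no such improvement. Their third asks about widths $k>3$ in their stronger clause model. We study all widths in the per-variable models.

*Question 1: For which widths do arbitrarily weak predictions beat the random assignment?*

*Question 2: Is there a width for which the lower bound holds with $\varepsilon$ independent of $\delta$?*

*Question 3: If so, how accurate can such worthless predictions be?*

### 1.1 Our Contributions and Discussion of Results

Let $x^*\in\{\pm1\}^n$ be a fixed optimal assignment. An algorithm knows $\varepsilon$ and must work for every choice of $x^*$.

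**Definition 1.1** (Label Advice). *The algorithm receives independent bits $\tilde x_i\in\{\pm1\}$ with $\mathbb E\tilde x_i=\varepsilon x_i^*$.*

**Definition 1.2** (Variable Subset Advice). *Each $x_i^*$ is revealed independently with probability $\varepsilon$.*

Filling the unrevealed positions with random bits turns subset advice into label advice. So we state algorithms for label advice and lower bounds for subset advice, and each result holds in both models.

If an assignment $x$ violates a fraction $q$ of the clauses, its *gain* is $1-2^kq$. A random assignment has expected gain $0$, and a satisfying assignment has gain $1$.

**Contribution Towards Question 1.** Predictions help up to width four.

**Theorem 1.3.** *There is an absolute constant $C$ such that, for $k\in\{3,4\}$ and every $\varepsilon\in(0,1]$, Max-E$k$SAT has a randomized polynomial-time algorithm in the Label Advice model with the following guarantees.*

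1. *If $x^*$ has gain at least $0.99$, the output has expected gain at least $(\varepsilon/2)^C$.*
2. *On every formula, the expected approximation factor is at least $1-2^{-k}+(\varepsilon/2)^C$.*

The theorem is unconditional and allows weights. The case $k=3$ refutes the conjecture above. We have not tried to optimize $C$, which is very large.

**Contributions Towards Questions 2 and 3.** From width six on, the conjectured behavior does occur.

**Theorem 1.4.** *Assume randomized ETH and the Linear Size PCP Conjecture. There is an absolute constant $\varepsilon_0\in(0,1)$ such that the following holds for all $k\ge6$, all $0<\varepsilon\le\varepsilon_0^{1/\lfloor k/6\rfloor}$, and all $\delta>0$. No polynomial-time algorithm with Variable Subset Advice of parameter $\varepsilon$ satisfies an expected $1-2^{-k}+\delta$ fraction of the clauses of every satisfiable Max-E$k$SAT formula.*

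In this range the optimal approximation factor is therefore exactly $1-2^{-k}$. The bound on $\varepsilon$ is $1-O(1/k)$. For large $k$, knowing a random 99% of a satisfying assignment does not improve on guessing every variable.

**Theorem 1.5.** *Under the same assumptions, for every $\eta>0$ there is $\varepsilon_1>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_1$ and all $\gamma>0$. No polynomial-time algorithm with Variable Subset Advice of parameter $\varepsilon$ achieves expected gain $\gamma$ on every Max-E5SAT formula whose optimal gain is at least $1-\eta$.*

Say that advice *helps at width $k$* if, for some $\eta>0$, advice of every quality $\varepsilon>0$ yields a positive constant expected gain, in polynomial time, on formulas of optimal gain at least $1-\eta$. The three theorems give a sharp threshold.

**Corollary 1.6.** *Under the same assumptions, in either model, advice helps at width $k\ge3$ if and only if $k\le4$.*

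One case is not settled. Theorem 1.5 has imperfect completeness, so it does not decide whether the approximation *factor* $31/32$ can be beaten at width five.

**Organization.** Section 2 presents the algorithm. Appendix A discusses related work, and Appendix B states the assumptions and basic tools. Appendices C and D prove Theorem 1.3. Appendix E proves Theorems 1.4 and 1.5 and does not depend on Section 2.

### 1.2 Technical Overview

**The lower bounds.** Advice typically gives a small advantage on a hard CSP, so we make small advantages unprofitable. Let $Z(x)$ be a score that reaches $1$ on YES instances and is at most $s$ on NO instances. Add many *control variables*, and let $\tau$ be their average. We build a formula whose gain behaves like $\tau^2(Z(x)-s)$.

A random assignment has $\tau\approx0$, which switches the score off. A positive gain requires switching it on and exceeding $s$. Hence even a tiny gain solves one fixed gap problem, and $\varepsilon$ need not depend on $\delta$.

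The difficulty is to implement this with nonnegative clause weights while keeping the formula satisfiable. Two control literals per clause suffice for near satisfiability. Three suffice for perfect completeness, using an explicit polynomial of degree six and two long-code tests.

**The algorithm.** We split each clause into *blocks* of variables that frequently occur together. If certain coefficients supported on blocks are large, a local perturbation beats the random assignment. Otherwise we delete those terms, and every remaining monomial has at most two variables in each block.

We then use the advice to find a semidefinite solution in which different blocks are nearly uncorrelated. At width four, Gaussian rounding of this solution loses about $0.97$ in gain at most. Something is left over when the optimal gain is close to $1$.

### 1.3 Preliminaries and Notation

We view a formula as a distribution over clauses $C$, and also write $C$ for the set of variables in the clause. Clauses may repeat. If $C$ has literals $s_ix_i$, let
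$$c_C(x)=\prod_{i\in C}(1-s_ix_i),\qquad U(x)=\mathbb E_C\,c_C(x)=\sum_S\hat U_S\,x^S ,$$
where $x^S=\prod_{i\in S}x_i$. The gain of $x$ is $1-U(x)$. We have $U(0)=1$ and $\sum_{|S|=r}|\hat U_S|\le\binom kr$. Since $U$ is multilinear, any point of $[-1,1]^n$ can be rounded to an assignment without increasing $U$.

Let $d(S)=\Pr_C[S\subseteq C]$, and let $\partial_S$ denote the mixed partial derivative in the variables of $S$. All $O(\cdot)$ terms hide absolute constants. As usual, we treat semidefinite programming and Gaussian sampling as exact.

## 2 ALGORITHM FOR MAX-E4SAT WITH LABEL ADVICE

Let $k=4$. Fix a sufficiently small absolute constant $\kappa$ with $1/\kappa$ an integer; the hidden constants do not depend on $\kappa$. Put
$$R=\kappa^{-4},\qquad \varepsilon'=\frac{\varepsilon}{2R},\qquad \beta_0=(\varepsilon')^6 .$$
The lemmas below are proved in Appendix D.

**Lemma 2.1** (Blocks). *In polynomial time one can find a number $\beta$ with $\beta_0^{3^{6/\kappa}}\le\beta\le\beta_0$, a graph $G$ on the variables with maximum degree at most $3/\beta$, and a set of* good *clauses of weight at least $1-2\kappa$, with the following property.*

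*On each good clause, $G$ induces a disjoint union of cliques, called* blocks*. They are ordered so that, if $A$ consists of one or two variables of a block and $j$ lies in a later block, then*
$$d(A\cup\{j\})\le\beta\,d(A).\tag{1}$$

For a good clause, obtain $\tilde c_C$ from $c_C$ by deleting each monomial $x^S$ for which $S$ is an edge of $G$ or contains a triangle of $G$. Let $W=\mathbb E_C[\mathbf 1_{C\text{ good}}\,\tilde c_C]$.

**Lemma 2.2** (Local moves). *There is a polynomial-time procedure that either certifies $|U(x)-W(x)|=O(\kappa)$ for all assignments $x$, or outputs a random assignment of expected gain $\Omega(\kappa^2\beta^{18})$. The case that occurs is determined by the formula and $G$.*

Let $\mathcal P$ be the convex set of pairs $M=(\mu,X)$ satisfying
$$\Sigma:=X-\mu\mu^{\mathsf T}\succeq0,\qquad X_{ii}=1,\qquad 1+s\mu_i+s'\mu_j+ss'X_{ij}\ge0\quad(s,s'\in\{\pm1\}).$$
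The last condition says that each pair of variables has a distribution with these moments. Write $M(\{i\})=\mu_i$ and $M(\{i,j\})=X_{ij}$. Let $M^*\in\mathcal P$ be the moments of $x^*$.

A monomial $x^S$ of $\tilde c_C$ meets the blocks in sets $A_1,\dots,A_r$ of size one or two, listed in block order. Define $\tilde c_C[M]$ and $W[M]$ by replacing $x^S$ with $\prod_lM(A_l)$. Also let
$$\Gamma[M]=\mathbb E_C\Big[\mathbf 1_{C\text{ good}}\sum_{\{i,j\}\subseteq C\text{ in different blocks}}|\Sigma_{ij}|\Big].$$

**Lemma 2.3** (Fitting the advice). *Using label advice, one can compute in polynomial time a random $M\in\mathcal P$ with $\mathbb E\,W[M]\le W(x^*)+O(\kappa)$ and $\mathbb E\,\Gamma[M]=O(\kappa)$.*

We round $M$ by the scheme of Raghavendra & Tan (2012). Let $\sigma_i^2=1-\mu_i^2$. Draw jointly Gaussian standard normals $g_i$ with correlations $\rho_{ij}=\Sigma_{ij}/(\sigma_i\sigma_j)$, taking $g_i$ independent of the rest if $\sigma_i=0$. Let $\theta_i=\Phi^{-1}((1+\mu_i)/2)$, where $\Phi$ is the normal distribution function. Set $y_i=1$ if $g_i\le\theta_i$, and $y_i=-1$ otherwise. Then $\mathbb Ey_i=\mu_i$. Let $M'$ denote the first and second moments of $y$.

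**Lemma 2.4** (Rounding a pair). *If $\Sigma_{ij}\ge0$, then $\frac56\Sigma_{ij}^2\le\operatorname{Cov}(y_i,y_j)\le\Sigma_{ij}$. If $\Sigma_{ij}\le0$, then $\frac56\Sigma_{ij}^2\le-\operatorname{Cov}(y_i,y_j)\le-\Sigma_{ij}$.*

**Lemma 2.5** (Rounding different blocks). *For every $M\in\mathcal P$, we have $|\mathbb E\,W(y)-W[M']|=O(\Gamma[M]^{1/4})$.*

### 2.1 The Main Algorithm

**Proof Sketch of Theorem 1.3.** If the local moves return an assignment, we are done. Otherwise $W$ approximates $U$, and the fitted moments are almost as good as those of $x^*$. Rounding preserves first moments and changes each second moment by at most $0.3$. Checking the five possible block shapes bounds the resulting loss by $0.97$.

**Algorithm 1** MAXE4SAT-LABEL$(\phi,\tilde x)$

1. Compute $G$ and the blocks by Lemma 2.1.
2. Run Lemma 2.2. If it returns an assignment $y$, go to step 5.
3. Compute $M$ from the advice by Lemma 2.3.
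4. Round $M$ to an assignment $y$.
5. Round the point $0$ to an assignment of nonnegative gain. Return the better of this assignment and $y$.

## 3 CONCLUSION AND OPEN PROBLEMS

Weak predictions beat the random assignment on nearly satisfiable formulas of width three or four. Under the stated assumptions they fail to do so at every larger width, and from width six on they leave the approximation factor unchanged. Three questions remain.

1. Can arbitrarily weak advice beat the factor $31/32$ for Max-E5SAT?
2. Is $1-O(1/k)$ the right order for the accuracy up to which advice is worthless?
3. What is the optimal dependence on $\varepsilon$ at width four?

## REFERENCES

Noga Alon and Assaf Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4), 2006.

Anonymous. Using clause predictions for learning-augmented constraint satisfaction. Manuscript under review, n.d.

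Sanjeev Arora, David Karger, and Marek Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. In *STOC*, 1995.

Idan Attias, Xing Gao, and Lev Reyzin. Learning-augmented algorithms for Boolean satisfiability. arXiv:2505.06146, 2025.

Boaz Barak, Prasad Raghavendra, and David Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

Boaz Barak, Ankur Moitra, Ryan O'Donnell, Prasad Raghavendra, Oded Regev, David Steurer, Luca Trevisan, Aravindan Vijayaraghavan, David Witmer, and John Wright. Beating the random assignment on constraint satisfaction problems of bounded degree. In *APPROX*, 2015.

Vincent Cohen-Addad, Tommaso d'Orsi, Anupam Gupta, Euiwoong Lee, and Debmalya Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. In *NeurIPS*, 2024.

Irit Dinur. Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

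Suprovat Ghoshal, Konstantin Makarychev, and Yury Makarychev. Constraint satisfaction problems with advice. In *SODA*, 2025.

Johan Håstad. On bounded occurrence constraint satisfaction. *Information Processing Letters*, 74(1–2), 2000.

Johan Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A OTHER RELATED WORKS

**Lower bounds.** The closest results are those of Ghoshal et al. (2025) for Max 3-Lin and of Anonymous (n.d.) for Max-E3SAT. In both, the advice must weaken as the target approaches the random baseline. Attias et al. (2025) rule out factors close to $1$ for Max-3SAT with weak advice, under Gap-ETH.

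We use the advice enumeration argument of Ghoshal et al. and the long-code tests of Håstad (2001). The factor $\tau^2$ is related to the familiar fact that MaxCut on a complete graph allows almost no gain over a random cut (see Barak et al., 2015). Our lower bounds do not apply to clause advice, where a variable receives one prediction per occurrence.

**Algorithms.** Attias et al. improve on $7/8$ with subset advice by fixing the revealed variables and running a Max-3SAT algorithm on the rest. That method needs the same guarantee on shortened clauses, so it does not give $15/16$ at width four.

Completing the revealed values at random does not suffice either. A clause with one true literal then fails with probability $2^{-k}(1-\varepsilon)(1+\varepsilon)^{k-1}$, which exceeds $2^{-k}$ for $k\ge3$ and small $\varepsilon$.

Our blocks extend the high/low degree splits of Cohen-Addad et al. (2024) and Anonymous (n.d.), and the heavy pairs of Ghoshal et al. The local moves are in the spirit of Håstad (2000). Estimating coefficients to linearize an objective goes back to Arora et al. (1995). Barak et al. (2011) and Raghavendra & Tan (2012) remove correlations by conditioning. We remove them using the advice and the gradient method of Zinkevich (2003).

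## B OMITTED PRELIMINARIES

Our assumptions are those of Anonymous (n.d.), with ETH taken against randomized algorithms. By the sparsification lemma (Impagliazzo et al., 2001), ETH can be stated in terms of the number of clauses.

**Conjecture B.1** (Randomized ETH). *For some $c_0>0$, no bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $2^{c_0m}\operatorname{poly}(m)$.*

A Label Cover instance is a bipartite graph in which each edge $(u,v)$ carries a map $\pi$ from the left alphabet to the right alphabet. A labeling satisfies the edge if $\pi$ sends the label of $u$ to the label of $v$. We need only the following consequence of the conjecture of Dinur (2016).

**Conjecture B.2** (Linear Size PCP). *For every $\zeta>0$ there are a constant $K$ and a polynomial-time reduction from 3SAT with $m$ clauses to Label Cover with at most $Km$ vertices and alphabets of size at most $K$. If the formula is satisfiable, some labeling satisfies all edges (YES case). Otherwise every labeling satisfies at most a $\zeta$ fraction (NO case).*

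Call a function on $\{\pm1\}^n$ *$k$-conical* if it is a sum of nonnegative functions, each depending on at most $k$ variables.

**Lemma B.3.** *Let $n\ge k$, and let $H$ be $k$-conical with mean $\bar H>0$. Then $H/\bar H$ is the polynomial $U$ of a Max-E$k$SAT formula.*

*Proof.* Regard each summand as a function of exactly $k$ variables $S$. Expand it in the indicators $\mathbf 1[x_S=a]=2^{-k}\prod_{i\in S}(1+a_ix_i)$. This writes $H$ as a nonnegative combination of clause polynomials. Each has mean $1$, so the weights sum to $\bar H$. ∎

In our reductions, the weights are rational with a polynomially bounded common denominator. Repeating clauses therefore makes the formulas unweighted.

**Lemma B.4.** *Label advice with parameter $\varepsilon$ can be converted into $R$ independent advice strings with parameter $\varepsilon'=\varepsilon/(2R)$.*

*Proof.* Let $P_\pm$ be the product distributions on $\{\pm1\}^R$ with coordinate means $\pm\varepsilon'$. Pointwise,
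$$\frac{|P_+-P_-|}{P_++P_-}\le\tanh(R\operatorname{artanh}\varepsilon')\le2R\varepsilon'=\varepsilon .$$
Hence $\frac12(P_++P_-)+\frac{\tilde x_i}{2\varepsilon}(P_+-P_-)$ is a distribution. Its average over $\tilde x_i$ is $P_{x_i^*}$. Sample from it independently for each $i$. ∎

We also use three standard facts.

- **Alon & Naor (2006).** Given a real matrix $(a_{ij})$, a deterministic polynomial-time algorithm finds signs $u_i,v_j$ for which $\sum a_{ij}u_iv_j$ is at least a positive absolute constant times its maximum.
- **Gebelein's inequality.** Functions of two $\rho$-correlated standard Gaussians have correlation at most $|\rho|$ in absolute value.
- **Plackett's identity.** For $r$-correlated standard Gaussians, the derivative in $r$ of $\Pr[g_1\le\theta_1,\,g_2\le\theta_2]$ is their joint density at $(\theta_1,\theta_2)$.

## C OMITTED PROOF OF THEOREM 1.3

**Lemma C.1.** *For every good clause $C$ and every $M\in\mathcal P$, we have $\tilde c_C[M']-\tilde c_C[M]\le0.97$.*

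*Proof.* The rounding commutes with negating variables, so assume $c_C=\prod_{i=1}^4(1+x_i)$. Let $\Delta$ be the difference to be bounded, and let $\delta_{ij}=\mathbb Ey_iy_j-X_{ij}$. By Lemma 2.4,
$$\delta_{ij}\Sigma_{ij}\le0,\qquad|\delta_{ij}|\le|\Sigma_{ij}|-\tfrac56\Sigma_{ij}^2\le0.3 .\tag{2}$$

*One block, or four singleton blocks.* Only first moments occur, so $\Delta=0$.

*Blocks $\{1,2\},\{3\},\{4\}$.* Here $\Delta=\delta_{12}(\mu_3+\mu_4+\mu_3\mu_4)\le0.9$.

*Blocks $\{1,2,3\},\{4\}$.* Here $\Delta=(\delta_{12}+\delta_{13}+\delta_{23})\mu_4\le0.9$.

*Blocks $\{1,2\},\{3,4\}$.* For block $b\in\{1,2\}$, write $\Sigma_b$ for its covariance and $\delta_b$ for its error. Let $p$ be its pair distribution, and put $u_b=4p_{++}$. Then $\tilde c_C[M]=u_1u_2-X_{12}-X_{34}$. Rounding adds $\delta_b$ to $u_b$, so
$$\Delta=\delta_1(u_2-1)+\delta_2(u_1-1)+\delta_1\delta_2 .$$
From $\Sigma_b=4(p_{++}p_{--}-p_{+-}p_{-+})$ we get
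$$-(1-u_b/4)^2\le\Sigma_b\le4-u_b.\tag{3}$$
Up to symmetry there are three cases.

1. Suppose $\Sigma_1,\Sigma_2\ge0$. Both errors are nonpositive, so $\Delta\le0.3+0.3+0.09$.

2. Suppose $\Sigma_1\le0\le\Sigma_2$. By (2) and (3),
$$\begin{aligned}\Delta&=\delta_1(u_2-|\delta_2|-1)+|\delta_2|(1-u_1)\\&\le0.3\,(3-\Sigma_2-|\delta_2|)+|\delta_2|\\&\le0.9+0.4\,\Sigma_2-\tfrac7{12}\Sigma_2^2\;<\;0.97 .\end{aligned}$$

3. Suppose $\Sigma_1,\Sigma_2\le0$. Write $\delta_1=a^2$ and $\delta_2=b^2$, where we may assume $0\le b\le a\le\sqrt{0.3}$. By (2) and (3), $u_1\le4-4a$ and $u_2\le4-4b$. Thus
$$\Delta\le a^2(3-4b)+b^2(3-4a)+a^2b^2 .$$
The right side is convex in $b$. At $b=0$ it is at most $0.9$. At $b=a$ it is at most $a^2(6-7a)\le32/49$. ∎

*Proof of Theorem 1.3.* Let $k=4$, and suppose $U(x^*)\le0.01$. If step 2 returns an assignment, its expected gain is $\Omega(\kappa^2\beta^{18})$. This is at least $(\varepsilon/2)^C$ for an absolute constant $C$, because $\kappa$ is an absolute constant.

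Otherwise, Lemmas 2.2, 2.5, C.1 and 2.3, together with Jensen's inequality, give
$$\begin{aligned}\mathbb E\,U(y)&\le\mathbb E\,W[M']+O(\kappa^{1/4})\\&\le\mathbb E\,W[M]+0.97+O(\kappa^{1/4})\\&\le U(x^*)+0.97+O(\kappa^{1/4})\;\le\;0.99\end{aligned}$$
for small enough $\kappa$. This proves part 1 for $k=4$.

For $k=3$, introduce a new variable $z$, and replace each clause $C$ by $C\vee z$ and $C\vee\bar z$. The polynomial $U$ does not change. Generate advice for $z^*=1$ and apply the case $k=4$.

Part 2 follows from part 1, after increasing $C$, when the optimal gain is at least $0.99$. Otherwise the optimum satisfies at most a $1-0.01\cdot2^{-k}$ fraction of the clauses. Step 5 satisfies at least a $1-2^{-k}$ fraction, so its approximation factor exceeds $1-2^{-k}$ by an absolute constant. ∎

## D OMITTED PROOFS OF SECTION 2

*Proof of Lemma 2.1.* Discard variables that occur in no clause, and let
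$$r(ij)=\frac{d(ij)}{\max\{d(i),d(j)\}}.$$
Define $\beta_{s+1}=\beta_s^3$. The intervals $[\beta_{s+1},\beta_s)$ for $0\le s<6/\kappa$ are disjoint, and a clause contains six pairs. So for some $\beta=\beta_s$, the clauses containing a pair with $r(ij)\in[\beta^3,\beta)$ have weight at most $\kappa$. Declare these clauses bad.

Let $G$ consist of the pairs with $r(ij)\ge\beta$. Since $\sum_{j\ne i}d(ij)=3d(i)$, all degrees are at most $3/\beta$.

Suppose a remaining clause does not induce a disjoint union of cliques. Then it contains variables $i,l$ at distance two in $G$, with $r(il)<\beta^3$. Name them so that $d(i)\ge d(l)$. All such clauses together have weight at most
$$\sum_i(3/\beta)^2\beta^3d(i)=36\beta\le\kappa .$$
Declare them bad as well, and call all other clauses good.

Order the blocks $B$ of a good clause by decreasing $D(B)=\max_{i\in B}d(i)$. Let $i\in A\subseteq B$ with $|A|\le2$. Because $B$ is a clique, $d(A)\ge\beta d(i)\ge\beta^2D(B)$. For $j$ in a later block,
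$$d(A\cup\{j\})\le d(ij)\le\beta^3D(B)\le\beta d(A).\qquad∎$$

*Proof of Lemma 2.2.* Put $a=\frac12(\beta/3)^3$. Fix $r\in\{2,3,4\}$ and a point $y\in[-\frac12,\frac12]^n$. For each $r$-clique $K$ of $G$, independently draw $z^{(K)}\in\{\pm1\}^K$ uniformly, subject to its product being $-\operatorname{sgn}\partial_KU(y)$. Here $\operatorname{sgn}0=1$. Extend $z^{(K)}$ by zeros, and set $z=a\sum_Kz^{(K)}$.

A variable lies in at most $(3/\beta)^3$ of these cliques, so $y+z\in[-1,1]^n$. A nonempty proper subproduct of $z^{(K)}$ has mean zero. Hence only partitions of $S$ into $r$-cliques contribute to $\mathbb Ez^S$. Expanding $U(y+z)=\sum_S\partial_SU(y)z^S$ gives
$$\mathbb E\,U(y+z)\le U(y)-a^r\sum_K|\partial_KU(y)|+3a^4\,\mathbf 1_{r=2}.\tag{4}$$

Let $e$, $T$ and $Q$ range over the edges, triangles and 4-cliques of $G$. We perform three checks.

1. If $\sum_e|\hat U_e|\ge\kappa$, take $r=2$ and $y=0$. The expected gain is at least $a^2\kappa-3a^4\ge a^2\kappa/2$.

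2. If $\sum_Q|\hat U_Q|\ge\kappa$, take $r=4$ and $y=0$. The expected gain is at least $a^4\kappa$.

3. Write $\partial_TU(x)=\hat U_T+L_T(x)$, with $L_T$ linear. Maximizing $\sum_T|\partial_TU(x)|$ is a bilinear problem over signs, after multiplying each $\hat U_T$ by one common extra sign. Use the Alon–Naor algorithm to find a constant-factor approximate maximizer $x^0$.

   If its value is at least $\kappa$, take $r=3$ and $y=\pm tx^0$, with a random sign and $t=a^3\kappa/28$. Then $\mathbb E\,U(y)\le1+7t^2$, and
$$\mathbb E|\partial_TU(y)|=\max\{|\hat U_T|,\,t|L_T(x^0)|\}\ge\tfrac t2|\partial_TU(x^0)| .$$
   By (4), the expected gain is at least $a^3t\kappa/2-7t^2=a^6\kappa^2/112$.

Suppose all three checks fail. Define a linear operator by
$$\mathcal Df=\sum_e\hat f_e\,x^e+\sum_Tx^T\partial_Tf-3\sum_Q\hat f_Q\,x^Q .$$
Then $|\mathcal DU(x)|=O(\kappa)$ for every assignment $x$.

A subset of a good clause either contains at most one triangle or is a 4-clique, which contains four. So $\mathcal Dc_C=c_C-\tilde c_C$ for good $C$. For every clause, $|c_C-\mathcal Dc_C|=O(1)$. Therefore
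$$U-W=\mathcal DU+\mathbb E_C\big[\mathbf 1_{C\text{ bad}}(c_C-\mathcal Dc_C)\big]=O(\kappa).\qquad∎$$

*Proof of Lemma 2.3.* Let $\Psi[M]=W[M]+\Gamma[M]/\kappa$, so that $\Psi[M^*]=W(x^*)$. Use the semidefinite inner product
$$\langle M,N\rangle=\sum_{1\le|A|\le2}d(A)M(A)N(A).$$
These weights sum to $10$, so $\mathcal P$ has squared diameter at most $40$. Although $\Psi$ need not be convex, the advice will provide a substitute for a subgradient.

*Linearizing.* Fix $M$. Write $|\Sigma_{ij}|=\pm(X_{ij}-\mu_i\mu_j)$ with the sign determined by $M$. The same signed expression vanishes at $M^*$. Thus each good clause contributes to $\Psi[M]-\Psi[M^*]$ a sum of $O(1)$ terms
$$\alpha\Big(\prod_lM(A_l)-\prod_lM^*(A_l)\Big),\qquad|\alpha|\le1/\kappa .$$
Each product either has a single factor, or has its factors in distinct blocks, listed in block order. Now telescope:
$$\prod_lM(A_l)-\prod_lM^*(A_l)=\sum_l\big(M(A_l)-M^*(A_l)\big)\prod_{h<l}M(A_h)\prod_{h>l}(x^*)^{A_h}.$$
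Collecting terms gives
$$\Psi[M]-\Psi[M^*]=\langle v,M-M^*\rangle,\qquad v(A)=\mathbb E_C[P_{C,A}(x^*)\mid A\subseteq C].\tag{5}$$
Here $P_{C,A}$ is a multilinear polynomial computable from $M$. It has at most three variables, and its coefficients are $O(1/\kappa)$. Each of its variables $j$ lies in $C$ and satisfies (1).

*Estimating.* Take a fresh advice string with parameter $\varepsilon'$, and divide it by $\varepsilon'$ to get $\hat x$. Define $\hat v$ by substituting $\hat x$ for $x^*$ in (5). By multilinearity, $\mathbb E\hat v=v$.

To bound $\mathbb E\hat v(A)^2$, draw two independent clauses $C,C'$ containing $A$. By (1), $P_{C,A}$ and $P_{C',A}$ share a variable with probability at most $3\beta$. If they share none, their product at $\hat x$ has expectation $P_{C,A}(x^*)P_{C',A}(x^*)=O(\kappa^{-2})$. In all cases the product is $O(\kappa^{-2}(\varepsilon')^{-6})$. Since $\beta\le(\varepsilon')^6$, we get $\mathbb E\|\hat v\|^2=O(\kappa^{-2})$.

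*Descending.* Obtain $R$ independent advice strings from Lemma B.4, and start at $M_1=(0,I)$. Compute $\hat v_t$ from $M_t$ and the $t$-th string. Let $M_{t+1}$ be a nearest point of $\mathcal P$ to $M_t-\kappa^3\hat v_t$; finding it is a semidefinite program. Projection does not increase the distance to $M^*$, so (5) gives
$$\mathbb E\|M_{t+1}-M^*\|^2\le\mathbb E\|M_t-M^*\|^2-2\kappa^3\,\mathbb E\big(\Psi[M_t]-\Psi[M^*]\big)+O(\kappa^4).$$
Sum over $t\le R=\kappa^{-4}$. A uniformly random iterate $M$ among $M_1,\dots,M_R$ then satisfies $\mathbb E\,\Psi[M]\le W(x^*)+O(\kappa)$. Both claims follow, since $\Gamma\ge0$ and $|W[\cdot]|\le16$. ∎

*Proof of Lemma 2.4.* Negating a variable if necessary, assume $\Sigma_{ij}\ge0$. If $\Sigma_{ij}=0$, the two outputs are independent. Otherwise write $\Sigma_{ij}=s\rho$, with $s=\sigma_i\sigma_j$ and $0<\rho\le1$. The upper bound is Gebelein's inequality.

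For the lower bound, put $u=(\theta_i+\theta_j)/2$ and $w=(\theta_i-\theta_j)/2$. Plackett's identity gives
$$\operatorname{Cov}(y_i,y_j)=\frac2\pi\int_0^\rho\exp\Big(-\frac{u^2}{1+r}-\frac{w^2}{1-r}\Big)\frac{dr}{\sqrt{1-r^2}} .\tag{6}$$
Comparing the Gaussian measure of a square with that of its inscribed disc shows $(2\Phi(\theta)-1)^2\ge1-e^{-\theta^2/2}$. Equivalently,
$$4\Phi(\theta)(1-\Phi(\theta))\le e^{-\theta^2/2}.\tag{7}$$
This has two consequences. First, $e^{-u^2-w^2}\ge s^2$. Second, the derivative of $\ln\frac{\Phi}{1-\Phi}$ is at least $\sqrt{8/\pi}$.

Let $p_i=\Phi(\theta_i)$, and assume $p_i\le p_j$. The existence of a pair distribution gives $\Sigma_{ij}\le4p_i(1-p_j)$. Hence
$$\rho\le\sqrt{\frac{p_i(1-p_j)}{(1-p_i)p_j}}\le e^{-\sqrt{8/\pi}\,|w|},$$
so $w^2\le\frac\pi8\ln^2(1/\rho)$. Since $\rho\ln(1/\rho)\le1-\rho$, every $0\le r<\rho$ satisfies
$$\frac{w^2r}{1-r}\le\frac\pi8\ln\frac1\rho\le0.4\ln\frac1\rho .$$
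The exponential in (6) is therefore at least $s^2\rho^{0.4}$, and
$$\operatorname{Cov}(y_i,y_j)\ge\frac2\pi\,\Sigma_{ij}^2\cdot\frac{\arcsin\rho}{\rho^{1.6}} .$$

It remains to minimize $t/\sin^{1.6}t$ on $(0,\pi/2]$. Its derivative has the sign of $(\tan t)/t-1.6$. This expression is increasing and changes sign in $(1.02,1.025)$. So the minimum is at least $1.02/\sin^{1.6}(1.025)>1.31$. Finally, $1.31\cdot2/\pi>5/6$. ∎

*Proof of Lemma 2.5.* Fix a good clause, and let $\gamma\le1$ be the largest $|\Sigma_{ij}|$ between its blocks. We compare the rounding of its variables with the version in which the blocks are rounded independently. If $\gamma=0$, the two agree.

In both versions, a variable with $\sigma_i^2<\gamma^{1/4}$ equals $\operatorname{sgn}\mu_i$ except with probability at most $\gamma^{1/4}$. Among the other variables, Gaussian correlations between blocks are at most $\gamma^{3/4}$ in absolute value.

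In both versions, replace each remaining $g_i$ by $\sqrt{1-\nu}\,g_i+\sqrt\nu\,g_i'$, where the $g_i'$ are fresh independent standard Gaussians and $\nu=\gamma^{1/2}$. Each output changes with probability $O(\sqrt\nu)$. The two covariance matrices now have least eigenvalue at least $\nu$, and they differ entrywise by at most $\gamma^{3/4}$. By Pinsker's inequality, the two Gaussian laws are at total variation distance $O(\gamma^{3/4}/\nu)$.

All these errors are $O(\gamma^{1/4})$. Under independent rounding of the blocks, the mean of $\tilde c_C$ is exactly $\tilde c_C[M']$. Average over the clauses and apply Jensen's inequality. ∎

## E HARDNESS WITH VARIABLE SUBSET ADVICE

We first construct the scores that the control variables will switch on and off.

**Lemma E.1.** *Assume Conjecture B.2. There are polynomial-time reductions from 3SAT with $m$ clauses to functions $Z$ of at most $K'm$ Boolean variables, with $1+Z$ and $1-Z$ given explicitly as 3-conical functions, that satisfy the following.*

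- *(a) In the YES case $\max Z=1$, and in the NO case $\max Z\le9/16$. Here $K'$ is an absolute constant.*
- *(b) For any fixed rational $\nu\in(0,1/2)$, in the YES case $\max Z\ge1-2\nu$, and in the NO case $\max Z\le\nu$. Here $K'$ depends only on $\nu$.*

*Proof.* Start from Label Cover with soundness $\zeta$, to be chosen below. Give each vertex $u$ a $\pm1$-valued table $F_u$, indexed by the $\pm1$ strings over its alphabet. Use one variable per antipodal pair of strings, so that $F_u(-g)=-F_u(g)$. Then $\hat F_u(\emptyset)=0$, and the number of variables is linear in $m$.

Draw a random edge $(u,v)$ with map $\pi$. Draw a uniform string $f$ over the alphabet of $v$, and uniform strings $g,h$ over the alphabet of $u$. Products of strings are coordinatewise.

For a set $J$ of left labels, let $\pi_2J$ be the set of right labels with an odd number of preimages in $J$. In the NO case, for every integer $\ell\ge1$,
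$$\mathbb E\sum_{|J|\le\ell}|\hat F_v(\pi_2J)|\,\hat F_u(J)^2\le\sqrt{\ell\zeta}.\tag{8}$$
This is Håstad's decoding argument. Label each vertex by drawing a set with probability equal to its squared Fourier coefficient, and then a uniform element of that set. If $u$ draws $J$ and $v$ draws $\pi_2J$, the edge is satisfied with probability at least $1/|J|$. Hence $\mathbb E\sum_{|J|\le\ell}\hat F_v(\pi_2J)^2\hat F_u(J)^2\le\ell\zeta$, and Cauchy–Schwarz gives (8).

*Part (b).* Let $\xi$ have independent coordinates, each equal to $-1$ with probability $\nu$. Put
$$Z=\mathbb E\big[F_v(f)F_u(g)F_u(g\,(f\circ\pi)\,\xi)\big]=\mathbb E\sum_J\hat F_v(\pi_2J)\hat F_u(J)^2(1-2\nu)^{|J|}.$$
Both $1\pm Z$ are 3-conical. In the YES case, take the dictator tables $F_u(g)=g_{\text{label}(u)}$ of a satisfying labeling. They give $Z=1-2\nu$. In the NO case, $Z\le\sqrt{\ell\zeta}+(1-2\nu)^\ell$. Choose $\ell$ and then $\zeta$ to make this at most $\nu$.

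*Part (a).* We combine a noiseless test across the edge with a test inside one table. Independently for each label $a$, let $\xi_a=1$ with probability $0.01$, and let $\xi_a=h_a$ otherwise. Put
$$Z_1=\mathbb E\big[F_v(f)F_u(g)F_u(g\,(f\circ\pi))\big],\qquad Z_2=\mathbb E\big[(1+F_u(h))F_u(g)F_u(g\xi)\big],$$
and let $Z=(Z_1+Z_2)/2$. Since $\mathbb E_hF_u(h)=0$ for every assignment,
$$1\pm Z_2=\mathbb E\big[(1+F_u(h))(1\pm F_u(g)F_u(g\xi))\big].$$
So both $1\pm Z$ are 3-conical.

In the YES case the dictator tables give $Z_1=1$. They also give $Z_2=1$, because $h_a=1$ forces $\xi_a=1$.

In the NO case, let $w=\mathbb E\sum_{|J|\le\ell}\hat F_u(J)^2$. By (8),
$$Z_1\le\sqrt{\ell\zeta}+1-w .$$
Let $\psi_J(h)=\prod_{a\in J}(0.01+0.99h_a)$. Then
$$Z_2=\mathbb E\sum_{J\ne\emptyset}\hat F_u(J)^2\;\mathbb E_h\big[(1+F_u(h))\psi_J(h)\big].$$
For $J\neq\emptyset$ we have $\mathbb E\psi_J\le0.01$ and $\|\psi_J\|_2=\omega^{|J|}$, where $\omega=\sqrt{0.01^2+0.99^2}<1$. Therefore
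$$Z_2\le0.01+w+\omega^\ell .$$
Choose $\ell$ with $\omega^\ell\le0.01$, and take $\zeta=10^{-4}/\ell$. Then $Z\le1.03/2<9/16$. ∎

The next lemma is the enumeration argument of Ghoshal et al. (2025), stated for expected gain.

**Lemma E.2.** *Fix $\varepsilon,\gamma>0$. Suppose a polynomial-time algorithm with subset advice of parameter $\varepsilon$ has expected gain at least $\gamma$ on some class of formulas. Then, on that class, gain at least $\gamma/2$ can be found without advice, with probability at least $2/3$, in time $2^{2\varepsilon n}$ times a polynomial in the input size.*

*Proof.* Gain is at most $1$, so the algorithm reaches gain $\gamma/2$ with probability at least $\gamma/2$. Sample the revealed set. With probability $1-o(1)$ it has at most $2\varepsilon n$ elements. In that case, run the algorithm on every assignment to this set; one of them agrees with $x^*$. Repeat $O(1/\gamma)$ times and keep the best output. ∎

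### E.1 Hardness of Max-E$k$SAT for $k\ge6$

*Proof of Theorem 1.4.* We first treat $k=6$.

**The formula.** Take $Z$ from Lemma E.1(a). Add control variables $t_1,\dots,t_L\in\{\pm1\}$, and let $\tau$ be their average. Define
$$H=\big[2(1+\tau)^3+(1-\tau)^3\big](1-Z)+3(1+\tau)^2(1-\tau)(1+Z)+(1-\tau)^6 .$$
The functions $1\pm\tau$ are 1-conical and $1\pm Z$ are 3-conical, so $H$ is 6-conical. Lemma B.3 gives a Max-E6SAT formula with $U=H/\bar H$. Expanding,
$$H=7+\tau^2\big[21-22\tau+15\tau^2-6\tau^3+\tau^4-(12+4\tau)Z\big].\tag{9}$$
We have $|Z|\le1$, and $\mathbb E\tau^2=1/L$ for a uniform assignment. So $\bar H=7+O(1/L)$.

**YES case.** Choose an assignment with $Z=1$, and set every control variable to $1$. Then $H=0$, so the formula is satisfiable.

**NO case.** Every assignment has $Z\le9/16$ and $12+4\tau>0$. So the bracket in (9) is at least
$$\tfrac{57}4-\tfrac{97}4\tau+15\tau^2-6\tau^3+\tau^4=(1-\tau)\big(\tfrac{57}4-10\tau+5\tau^2-\tau^3\big),$$
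which is nonnegative on $[-1,1]$. Thus $H\ge7$ everywhere, and every assignment has gain at most $O(1/L)$.

**The contradiction.** Put $\varepsilon_0=\min\{1/2,\;c_0/(4K')\}$, which does not depend on $\delta$. Suppose an algorithm as in the theorem exists for some $\varepsilon\le\varepsilon_0$. Its expected gain on satisfiable formulas is at least $\gamma=64\delta$.

Choose a constant $L$ so large that every gain in the NO case is below $\gamma/2$. The formula has at most $K'm+L$ variables. Lemma E.2 then decides 3SAT in time $2^{c_0m/2}\operatorname{poly}(m)$, contradicting Conjecture B.1.

**Larger widths and more accurate advice.** Let $r=\lfloor k/6\rfloor$. Given a satisfiable Max-E6SAT formula, replace each variable $x_i$ by a product $z_{i1}\cdots z_{ir}$ of new variables. The function $U(x(z))$ is $k$-conical with mean $1$. By Lemma B.3 it defines a satisfiable Max-E$k$SAT formula in which $z$ has the same gain as $x(z)$.

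Given subset advice for $x^*$ with parameter $\varepsilon^r$, generate advice for the new formula as follows.

- If $x_i^*$ is revealed, output $r$ uniform bits conditioned on their product being $x_i^*$.
- Otherwise, sample a subset of the $r$ positions at rate $\varepsilon$, conditioned on its being a proper subset. Output independent uniform bits in those positions.

This is exactly the distribution of subset advice with parameter $\varepsilon$ for a uniformly random $z^*$ satisfying $x(z^*)=x^*$. Every such $z^*$ is optimal. So an algorithm for width $k$ and parameter $\varepsilon$ gives an algorithm with the same expected gain for width six and parameter $\varepsilon^r$. For $\varepsilon^r\le\varepsilon_0$, we have just ruled this out. ∎

### E.2 Hardness of Max-E5SAT

*Proof of Theorem 1.5.* Assume $\eta<1$. Fix a rational $0<\nu\le\eta/4$, and take $Z$ from Lemma E.1(b). With $L\ge1/\nu$ control variables as above, define
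$$H=1+\nu+\tau^2(\nu-Z)=\tfrac12(1+\tau^2)(1-Z)+\tfrac12(1-\tau^2)(1+Z)+\nu(1+\tau^2).$$
The functions $1\pm\tau^2=\mathbb E_{a,b}[1\pm t_at_b]$ are 2-conical, so $H$ is 5-conical. Its mean satisfies $1\le\bar H\le1+\nu+2/L$. Lemma B.3 gives a Max-E5SAT formula with $U=H/\bar H$.

In the YES case, an assignment with $\tau=1$ and $Z\ge1-2\nu$ has $U\le4\nu\le\eta$. So the optimal gain is at least $1-\eta$. In the NO case $H\ge1+\nu$ everywhere, so every gain is at most $2/L$.

Put $\varepsilon_1=\min\{1/2,\;c_0/(4K')\}$, which depends only on $\eta$. Suppose some algorithm has expected gain $\gamma$ with $\varepsilon\le\varepsilon_1$, and take a constant $L>\max\{1/\nu,\,4/\gamma\}$. Lemma E.2 then decides 3SAT in time $2^{c_0m/2}\operatorname{poly}(m)$, contradicting Conjecture B.1. ∎
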